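# A short proof of asymptotic normality, and a corrected quadratic error, for the local linear conditional distribution estimator in a functional single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaissa and Chouaf (2024) state a quadratic error expansion and a central limit theorem for the local linear estimator of a conditional distribution function, with independent data and a fixed functional index. We treat both questions with one Taylor inequality for a rational function of five sample means. This proves their central limit theorem in full, under weaker assumptions, once the misprints in their hypotheses and constants are corrected. Their quadratic error formula is false: it omits a cross term, and the error is infinite for non-degenerate models with a continuous design. We prove the corrected formula for the estimator truncated to a fixed interval. Its explicit bias term requires a centred smoothing kernel and second-order smoothness conditions, which we state.

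**Keywords:** conditional distribution function, local linear estimation, single functional index, mean squared error, asymptotic normality, delta method.

## 1 Introduction

The local linear method for a functional regressor considered here is due to Barrientos-Marin, Ferraty and Vieu [1]. Demongeot et al. [4] applied it to the conditional distribution function and studied the quadratic error. Zhou and Lin [11] obtained asymptotic normality in regression, and Matsuoka and Torrent [8] give recent consistency results for dependent data. The description of the constants through small ball probabilities comes from Ferraty, Mas and Vieu [6].

Benaissa and Chouaf [2] consider the single-index version. Their Theorem 1 concerns the quadratic error and their Theorem 2 asymptotic normality. The proofs treat the numerator and denominator as separate double sums. They take seven lemmas, including three enumerations of covariances and a further decomposition into products of sums.

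We use instead the fact that the estimation error is a fixed rational function of a sample mean in $\mathbb R^5$, while the centring term of [2] is *the same function of the expectation of that mean*. One inequality then gives both the variance and the limit law. The outcome is as follows.

* Theorem 2 of [2] is proved for the same estimator, with the same centring and variance, under weaker assumptions. Section 3 explains how we read the misprints in [2].
* Theorem 1 of [2] cannot be kept as printed. Its hypotheses are contradictory, and its conclusion is false once the contradictions are removed. We prove a corrected version for the truncated estimator, and give examples showing why the changes are needed.

The tools are classical. Expanding a bounded function of sample moments is Cramér's argument [3, §§27.7, 28.4]. For finite-dimensional regressors it is standard to reduce the local linear estimator to single sums; see [7], and [10] for conditional distribution functions. The infinite variance of local linear smoothers was shown by Seifert and Gasser [9], and Fan [5] already modified the estimator in order to compute its unconditional risk. Our contribution is the short common proof in the functional setting, together with the corrections.

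Section 2 defines the estimator, Section 3 gives the assumptions and results, and Section 4 contains the remaining proofs and the examples.

## 2 The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix $\theta,x\in\mathcal H$ and $y\in\mathbb R$, and set
$$d_\theta(x,u)=|\langle u-x,\theta\rangle|,\qquad \phi_{\theta,x}(r)=\mathbb P(d_\theta(x,X)\le r).$$
The model is $\mathbb P(Y\le v\mid X)=F(\theta,v,X)$, where $F(\theta,v,u)$ depends on $u$ through $\langle u,\theta\rangle$.

Let $\beta_\theta:\mathcal H^2\to\mathbb R$ be a known measurable map, $K$ a kernel, $H$ a distribution function, and $h_K,h_H>0$ bandwidths. Write
$$D_i=\frac{d_\theta(x,X_i)}{h_K},\quad U_i=\frac{\beta_\theta(X_i,x)}{h_K},\quad K_i=K(D_i),\quad H_i=H\Big(\frac{y-Y_i}{h_H}\Big).$$
The estimator of $F:=F(\theta,y,x)$ and the centring term of [2] are
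$$\widehat F=\frac{\sum_{i,j}W_{ij}H_j}{\sum_{i,j}W_{ij}},\qquad \mathbb B_n=\frac{\mathbb E[W_{12}H_2]}{\mathbb E[W_{12}]}-F,\qquad\text{where } W_{ij}=h_K^2\,U_i(U_i-U_j)K_iK_j .$$
We put $\widehat F=0$ when its denominator vanishes.

Fix a compact interval $I$ with $F$ in its interior, and let $\widehat F_I$ be the point of $I$ nearest to $\widehat F$. One can take $I=[0,1]$ if $0<F<1$, and $I=[-1,2]$ in every case.

## 3 Assumptions and main results

Throughout, $\phi=\phi_{\theta,x}(h_K)$ and $N=n\phi$. The letter $C$ denotes constants independent of $n$, and $n$ is taken sufficiently large.

**(A1)** $\phi_{\theta,x}(r)>0$ for $r>0$, and the law of $D_1$ given $D_1\le1$ converges weakly to a law $\mu$ on $[0,1]$.

**(A2)** $F(\theta,y+t,u)\to F$ as $|t|+d_\theta(x,u)\to0$.

**(A3)** As $r\to0$,
$$\sup_{d_\theta(x,u)\le r}\big|\,|\beta_\theta(u,x)|-d_\theta(x,u)\big|=o(r),\qquad \mathbb E\big[\beta_\theta(X,x)\mathbf 1_{\{d_\theta(x,X)\le r\}}\big]=o\big(r\phi_{\theta,x}(r)\big).$$

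**(A4)** $K$ is nonnegative, continuous on $[0,1]$ and zero on $(1,\infty)$. Moreover $M_0>0$, where
$$M_0=\int s^2K(s)\,\mu(ds),\qquad M_j=\int K^j(s)\,\mu(ds)\quad(j=1,2).$$

**(A5)** $h_K\to0$, $h_H\to0$ and $N\to\infty$.

Note that $M_1\ge M_0>0$. The last assumption is used only to expand $\mathbb B_n$.

**(A6)**

(i) $\int t^2\,dH(t)<\infty$ and $\int t\,dH(t)=0$.

(ii) For some function $\psi_1$,
$$F(\theta,y+t,u)=F(\theta,y,u)+t\psi_1(u)+\tfrac12t^2\,\partial_y^2F(\theta,y,x)+t^2\varepsilon(t,u),$$
where $\varepsilon(t,u)\to0$ as $|t|+d_\theta(x,u)\to0$.

(iii) $\mathbb E[F(\theta,y,X)-F\mid \beta_\theta(X,x),\,d_\theta(x,X)]=\Phi_0(\beta_\theta(X,x))$, where $\Phi_0(0)=0$ and $\Phi_0''(0)$ exists.

**Comments on assumptions.** These comments compare our setting with hypotheses (H1)–(H6) of [2]. They are not used in the proofs.

*How we read [2].* Balls are closed, as in its (H3). The limit in (H3)(iii) is taken as the radius tends to zero, like those in (H1)(ii) and (H3)(ii). The left side of (H2) should contain $x_1,x_2$, and the missing value of the last limit in (H6)(i) is $0$.

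*Our (A1)–(A5) follow from (H1)–(H6).* Hypothesis (H1)(ii) says that the conditional tail functions of $D_1$ converge, so (H1) gives (A1). Hypotheses (H2), (H3) and (H6)(i) give (A2), (A3) and (A5) respectively. By Fubini's theorem, the quantity bounded below in (H6)(ii) equals $\phi^{-1}\mathbb E[D_1^2K_1]-K(-1)$. Hence (H4) and (H6)(ii) give (A4).

*Two clauses of [2] cannot hold.* First, (H5) asks for $\int H^2<\infty$, which no distribution function satisfies. We drop this clause. Second, (H3)(ii) has $\beta_\theta$ where (A3) has $|\beta_\theta|$. That forces $0\le\beta_\theta\le2r$, hence $\beta_\theta^2\le 2r\beta_\theta$, on small balls of radius $r$, which contradicts (H3)(iii). We call (H1)–(H6) with these two changes the *repaired hypotheses*.

*The constants.* Our $M_1,M_2$ are the limits of $\phi^{-1}\mathbb E K_1^j$, as in equation (10) of [2]. If $K$ is absolutely continuous and $\tau(s)=\mu([0,s])$, integration by parts gives
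$$M_j=K^j(1)-\int_0^1(K^j)'(s)\tau(s)\,ds,\qquad M_0=K(1)-\int_0^1(s^2K(s))'\tau(s)\,ds .$$
These are the formulas in the proofs of [2], provided its $\chi_{\theta,x}$ is taken there to be the distribution function $\tau$, as in [6], rather than the tail function. The statement of Theorem 1 in [2] also misprints $(s^2K)'$ as $s^2K'$.

*Assumption (A6).* The proof of Lemma 1 in [2] discards the first-order Taylor term in $y$, treats the remainder as uniform in $X$, and treats the kernel weight as a function of $\beta_\theta$. Parts (i), (ii) and (iii) justify these three steps. None can be omitted (Example 2). Part (ii) holds if $\partial_y^2F$ exists near $(y,x)$ and is jointly continuous at that point. For the usual choice $\beta_\theta(u,x)=\langle u-x,\theta\rangle$, part (iii) is the condition on $\Phi_0$ already made in [2].

### 3.1 Mean square convergence

Set
$$B_H=\frac12\,\partial_y^2F(\theta,y,x)\int t^2\,dH(t),\qquad B_K=\frac12\,\Phi_0''(0)\frac{M_0}{M_1},\qquad V=\frac{M_2}{M_1^2}\,F(1-F).$$

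**Theorem 1.** *Under (A1)–(A5), the truncated estimator satisfies*
$$\mathbb E(\widehat F_I-F)^2=\mathbb B_n^2+\frac VN+o\Big(\frac1N\Big).$$
*If (A6) also holds, then*
$$\mathbb E(\widehat F_I-F)^2=\big(B_Hh_H^2+B_Kh_K^2\big)^2+\frac{V}{n\phi_{\theta,x}(h_K)}+o(h_H^4)+o(h_K^4)+o\Big(\frac1{n\phi_{\theta,x}(h_K)}\Big).$$

To prepare the proof, put $Z_i=H_i-F$ and
$$\xi_i=K_i\,(1,\,U_i,\,U_i^2,\,Z_i,\,U_iZ_i),\qquad S_n=\frac1N\sum_{i=1}^n\xi_i,\qquad m_n=\mathbb ES_n=(s_0,s_1,s_2,t_0,t_1).$$
Define
$$g(z)=\frac{z_3z_4-z_2z_5}{z_1z_3-z_2^2}.$$
We have $h_K^{-2}W_{ij}=(K_iU_i^2)K_j-(K_iU_i)(K_jU_j)$. Summing over $i,j$ in one case, and using independence in the other, we get
$$\widehat F-F=g(S_n),\qquad \mathbb B_n=g(m_n), \tag{1}$$
whenever the denominators are nonzero. The following lemmas are proved in the Appendix.

**Lemma 1.** *Under (A1)–(A5), we have $|\xi_1|\le C\mathbf 1_{\{D_1\le1\}}$ and*
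$$m_n\to m:=(M_1,0,M_0,0,0),\qquad \phi^{-1}\mathbb E[K_1^2Z_1^2]\to M_2F(1-F).$$

**Lemma 2.** *Under (A1)–(A5), the i.i.d. variables $\zeta_i=\nabla g(m_n)\cdot\xi_i$ are centred and bounded by $C$, and $\phi^{-1}\mathbb E\zeta_1^2\to V$. Moreover $\mathbb P(\widehat F_I\ne\widehat F)=O(N^{-2})$ and*
$$\widehat F_I-F=\mathbb B_n+\frac1N\sum_{i=1}^n\zeta_i+R_n,\qquad \mathbb ER_n^2=O(N^{-2}). \tag{2}$$

**Lemma 3.** *Under (A1)–(A6), $\ \mathbb B_n=B_Hh_H^2+B_Kh_K^2+o(h_H^2+h_K^2)$.*

**Comments.** The formula in [2] omits the cross term $2B_HB_Kh_H^2h_K^2$, which can be of leading order (Example 1). It is also stated for $\widehat F$ itself. The next result, a version of the observation in [9], shows that this is impossible for continuous designs.

**Proposition 1.** *Assume (A1)–(A5). If $\beta_\theta(X,x)$ has no atom and $\operatorname{Var}(H_1\mid X_1)>0$ almost surely, then $\mathbb E(\widehat F-F)^2=\infty$ for all large $n$.*

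Theorem 1 does apply to the untruncated estimator if the loss is capped. Indeed, for any fixed $c>0$, the choice $I=[F-c,F+c]$ gives the same expansions for $\mathbb E\min\{(\widehat F-F)^2,c^2\}$.

### 3.2 Asymptotic normality

Here neither truncation nor (A6) is needed.

**Theorem 2.** *Under (A1)–(A5),*
$$\sqrt{n\phi_{\theta,x}(h_K)}\,\big(\widehat F-F-\mathbb B_n\big)\xrightarrow{D}\mathcal N(0,V).$$

**Proof of Theorem 2.** By Lemma 2, the left side equals $\sum_iN^{-1/2}\zeta_i+o_P(1)$. The summands are independent and centred, and their variances add up to $\phi^{-1}\mathbb E\zeta_1^2\to V$. If $V=0$, the sum tends to $0$ in $L^2$. If $V>0$, Lindeberg's theorem applies, since the summands are bounded by $CN^{-1/2}\to0$. ∎

**Corollary 1.** *Assume (A1)–(A5), $0<F<1$ and $\sqrt N\,\mathbb B_n\to0$. For $0<\gamma<1$, let $z_{1-\gamma/2}$ be the standard normal quantile. Then the interval*
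$$\widehat F\pm z_{1-\gamma/2}\,\frac{\big(|\widehat F(1-\widehat F)|\sum_iK_i^2\big)^{1/2}}{\sum_iK_i}$$
*contains $F$ with probability tending to $1-\gamma$.*

**Proof.** For $j=1,2$, the variable $N^{-1}\sum_iK_i^j$ has mean tending to $M_j$ and variance $O(1/N)$. Also $\widehat F\to F$ in probability. Apply Theorem 2 and Slutsky's lemma. ∎

## 4 Appendix

**Proof of Theorem 1.** Let $L_n=N^{-1}\sum_i\zeta_i$. Since $\mathbb EL_n=0$, squaring (2) gives
$$\mathbb E(\widehat F_I-F)^2=\mathbb B_n^2+\mathbb EL_n^2+\mathbb E\big[R_n(2\mathbb B_n+2L_n+R_n)\big].$$
Here $\mathbb EL_n^2=(V+o(1))/N$ and $\mathbb B_n\to g(m)=0$. By the Cauchy–Schwarz inequality, the last term is $O(1/N)\cdot o(1)$. This proves the first formula, and Lemma 3 gives the second. ∎

**Proof of Lemma 1.** Below, "uniformly" means uniformly on the event $\{D_1\le1\}$.

By (A3), $|U_1|=D_1+o(1)$ uniformly. Since $|Z_1|\le1$, this gives the bound on $\xi_1$. With (A1) and the continuity of $K$, we also get
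$$s_0\to M_1,\qquad s_2\to M_0,\qquad \phi^{-1}\mathbb EK_1^2\to M_2 .$$

For fixed $s\in(0,1]$, (A3) with $r=sh_K$ gives $\mathbb E[U_1\mathbf 1_{\{D_1\le s\}}]=o(\phi)$. On $[0,1]$, the function $K$ is a uniform limit of linear combinations of the indicators $\mathbf 1_{[0,s]}$. As $\mathbb E[|U_1|\mathbf 1_{\{D_1\le1\}}]\le C\phi$, it follows that $s_1\to0$.

For $k=1,2$, the power $H^k$ is a distribution function, so Fubini's theorem gives
$$\mathbb E[H_1^k\mid X_1]=\int F(\theta,y-h_Ht,X_1)\,dH^k(t). \tag{3}$$
This tends to $F$ uniformly: (A2) applies on $|t|\le h_H^{-1/2}$, and the remaining range has mass tending to $0$. Hence $\mathbb E[Z_1\mid X_1]\to0$ and $\mathbb E[Z_1^2\mid X_1]\to F(1-F)$ uniformly. The first limit gives $t_0,t_1\to0$, and the second gives the last claim. ∎

**Proof of Lemma 2.** At $m$, the denominator of $g$ is $M_1M_0>0$, and
$$g(m)=0,\qquad \nabla g(m)=(0,0,0,1/M_1,0).$$
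By Lemma 1, therefore, $|\zeta_1-K_1Z_1/M_1|\le o(1)\mathbf 1_{\{D_1\le1\}}$ with a nonrandom $o(1)$. Thus $|\zeta_1|\le C$ and $\phi^{-1}\mathbb E\zeta_1^2\to V$.

Since $g(\lambda z)=g(z)$ for $\lambda>0$, we have $\nabla g(m_n)\cdot m_n=0$. So $\mathbb E\zeta_1=0$ and, with $\Delta=S_n-m_n$, the remainder in (2) is
$$R_n=\widehat F_I-F-g(m_n)-\nabla g(m_n)\cdot\Delta .$$

Choose $\eta>0$ such that, on the closed ball of centre $m$ and radius $2\eta$, the denominator of $g$ is positive and $F+g\in I$. For large $n$ we have $|m_n-m|\le\eta$. We claim that
$$|R_n|\le C|\Delta|^2 . \tag{4}$$
If $|\Delta|\le\eta$, then $\widehat F_I=\widehat F=F+g(S_n)$ by (1), and (4) is Taylor's inequality on that ball. If $|\Delta|>\eta$, the boundedness of $I$ gives $|R_n|\le C(1+|\Delta|)\le C(\eta^{-2}+\eta^{-1})|\Delta|^2$.

Each coordinate of $N\Delta$ is a sum of $n$ centred i.i.d. variables $w_i$, with $\mathbb Ew_1^2\le C\phi$ and $\mathbb Ew_1^4\le C\phi$ by Lemma 1. Therefore
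$$\mathbb E\Big(\sum_iw_i\Big)^4\le n\,\mathbb Ew_1^4+3n^2(\mathbb Ew_1^2)^2\le C(N+N^2),$$
so $\mathbb E|\Delta|^4=O(N^{-2})$. Now (4) gives $\mathbb ER_n^2=O(N^{-2})$, and Markov's inequality gives $\mathbb P(\widehat F_I\ne\widehat F)\le\mathbb P(|\Delta|>\eta)=O(N^{-2})$. ∎

**Proof of Lemma 3.** Choose $r>0$ such that $|\varepsilon(t,u)|\le1$ when $|t|\le r$ and $d_\theta(x,u)\le r$. Distribution functions are bounded, so (A6)(ii) at $t=r$ shows that $\psi_1$ is bounded for these $u$. The same identity then bounds $\varepsilon(t,u)$ for $|t|>r$ as well.

Insert (A6)(ii) in (3) with $k=1$, use (A6)(i), and split the remainder integral at $|t|=h_H^{-1/2}$ as before. This gives, uniformly,
$$\mathbb E[Z_1\mid X_1]=F(\theta,y,X_1)-F+B_Hh_H^2+o(h_H^2).$$
Put $\rho=h_H^2+h_K^2$ and $\lambda=\Phi_0'(0)h_K$. By (A6)(iii) and Taylor's formula for $\Phi_0$, uniformly,
$$\mathbb E[Z_1\mid U_1,D_1]=\lambda U_1+B_Hh_H^2+\tfrac12\Phi_0''(0)h_K^2U_1^2+o(\rho).$$
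Multiply by $K_1/\phi$ and by $K_1U_1/\phi$, and take expectations:
$$t_0=\lambda s_1+B_Hh_H^2s_0+\tfrac12\Phi_0''(0)h_K^2s_2+o(\rho),\qquad t_1=\lambda s_2+O(\rho).$$
The terms in $\lambda$ cancel in $\mathbb B_n=(s_2t_0-s_1t_1)/(s_0s_2-s_1^2)$. Since $(s_0,s_1,s_2)\to(M_1,0,M_0)$, the lemma follows. ∎

This completes the proofs of both theorems. The rest of the Appendix shows why Theorem 1 of [2] had to be changed.

**Proof of Proposition 1.** By (A3), $\phi\to\mathbb P(d_\theta(x,X)=0)\le\mathbb P(\beta_\theta(X,x)=0)=0$. Also $\phi^{-1}\mathbb EK_1\to M_1>0$. So for large $n$ we have $q:=\mathbb P(K_1=0)\in(0,1)$, and $|U_1|\le2$ whenever $K_1>0$. Fix such an $n\ge2$, and choose $c>0$ so that the events
$$E_i=\{K_i>0,\ |U_i|\ge c,\ \operatorname{Var}(H_i\mid X_i)\ge c\}$$
have probability $p>0$.

On $E_1\cap E_2\cap\{K_3=\dots=K_n=0\}$ we have, almost surely,
$$\widehat F=\frac{U_1H_2-U_2H_1}{U_1-U_2},\qquad\text{so}\qquad \operatorname{Var}(\widehat F\mid X_1,\dots,X_n)\ge\frac{c^3}{(U_1-U_2)^2}.$$
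Partition $[-2,2]$ into $k$ intervals of equal length. By the Cauchy–Schwarz inequality, the probability that $E_1\cap E_2$ occurs with $U_1,U_2$ in the same interval is at least $p^2/k$. Hence $\mathbb E(\widehat F-F)^2\ge q^{n-2}p^2c^3k/16$ for every $k$. ∎

**Example 1.** Let $G$ be the standard normal distribution function, and let $T=\langle X-x,\theta\rangle$ be uniform on $[-1,1]$. Take
$$\beta_\theta(X,x)=T,\quad F(\theta,v,X)=G(v-T),\quad H=G,\quad y=1,\quad h_H=h_K=h=n^{-1/5}.$$
Let $K=1$ on $[0,1]$ and $K(t)=1-\frac34t^2$ on $[-1,0]$. The values on $[-1,0]$ serve only to meet (H4) and (H6)(ii) of [2].

Both (A1)–(A6) and the repaired hypotheses hold, with $\phi=h$, $M_0=1/3$ and $M_1=M_2=1$. By Proposition 1, $\mathbb E(\widehat F-F)^2=\infty$ for large $n$. For $\widehat F_I$, we have $B_H=G''(1)/2$ and $B_K=G''(1)/6$. The cross term is thus a nonzero multiple of $n^{-4/5}$, the order of the whole error.

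**Example 2.** Each of the following variants of Example 1 satisfies the repaired hypotheses and two of the three parts of (A6). In each, $|\mathbb B_n|/h^2\to\infty$. By the first formula of Theorem 1, the second formula then fails.

*Without (i).* Take $H(t)=G(t-1)$. Since $s_0=1$ and $s_1=0$, we have $\mathbb B_n=t_0$, and (3) gives $\mathbb B_n\sim-G'(1)h$.

*Without (ii).* Let $b\ge0$ be a nonzero smooth function supported in $[1,2]$. Take
$$F(\theta,v,X)=G(v)+c\,|T|\,b\big((v-1)/|T|\big),$$
with the last term equal to $0$ when $T=0$. For small $c>0$, this is a distribution function in $v$ and is Lipschitz in $(v,T)$. For each $T$ it equals $G(v)$ near $v=1$, so the functions $\Phi_0,\Phi_2$ of [2] vanish. However, (3) gives
$$\mathbb B_n=t_0=c\,h\int_0^1\!\!\int s\,b(-t/s)\,dG(t)\,ds+O(h^2),$$
and the double integral is positive.

*Without (iii).* Let $\beta$ be uniform on $[-1,1]$, let $\sigma$ be an independent fair sign, and put $T=\beta+\frac12\sigma\beta_+^{5/4}$. Take $X-x=(T,\sigma)\in\mathbb R^2$ and $\theta=(1,0)$. Then $\beta$ is a function of $X$, and we set $\beta_\theta(X,x)=\beta$. The functions $\Phi_0,\Phi_2$ of [2] are smooth functions of $(s,s_+^{5/2})$, so they are twice differentiable at $0$.

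The event $\{|T|\le h\}$ is $\{-h\le\beta\le r_\sigma\}$, where $r_\pm\sim h$ and $r_--r_+\sim h^{5/4}$. Consequently $\phi\sim h$, $s_1\to0$, and for $k=0,1$,
$$\mathbb E\big[K_1U_1^k\,\sigma\beta_+^{5/4}\big]=-\frac14\int_{r_+}^{r_-}(s/h)^ks^{5/4}\,ds\sim-\frac14h^{5/2}.$$
Now $\mathbb E[Z_1\mid X_1]=-G'(1)\big(\beta+\frac12\sigma\beta_+^{5/4}\big)+O(h^2)$ uniformly. The term linear in $\beta$ cancels as in Lemma 3, leaving $\mathbb B_n\sim G'(1)h^{3/2}/8$.
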